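# Elementary Approach to the PDE System for Smooth Interior Optimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract** Josa-Fombellida and Rincón-Zapatero deduced from the stochastic maximum principle a system of partial differential equations satisfied by an optimal Markov control. We give a short proof based on the linear Kolmogorov equation and integration by parts. The setting is theirs: a finite horizon, smooth data, an uncontrolled and possibly degenerate diffusion coefficient, and an interior optimal feedback of class $\mathcal C^{1,2}$ along which the derivative of the drift with respect to the control is invertible. Their global Lipschitz hypotheses are weakened to linear growth, and no regularity of the value function is assumed. As a complement, we prove a version of their verification theorem under a martingale condition, and show that this condition cannot be omitted.

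**Keywords** Optimal stochastic control · Markov feedback · Kolmogorov equation · Weak derivative · Semilinear parabolic system

## 1 Introduction

Three routes lead from the optimality of a Markov control to differential equations: the maximum principle, dynamic programming, and variation of the feedback.

The first was taken by Josa-Fombellida and Rincón-Zapatero [1]. Their main result, Theorem 3.1, states that a smooth interior optimal feedback solves a semilinear system in which the value function does not appear. The calculation is brief, but it starts from the stochastic maximum principle of Peng [2] and Yong and Zhou [3]. It therefore rests on spike variations, estimates for the linearized state equation, martingale representation and backward stochastic equations.

The second route is to differentiate the Hamilton–Jacobi–Bellman equation; see Fleming and Rishel [4] and [3] for this equation. This is immediate once the value function is known to be smooth, but smoothness is not among the hypotheses of [1]. Nor does it follow from the smoothness of the feedback alone. Hairer et al. [5] found a degenerate diffusion with smooth bounded coefficients for which the expectation of a smooth payoff is not locally Hölder continuous. For semiconvex value functions of stationary problems, Federico et al. [6] obtain differentiability in the directions reached by the noise.

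The third route is the closest to ours. Lorig [7] varies the feedback and obtains first-order conditions formally. Chertovskih et al. [8] switch between two controls at an intermediate time and obtain an exact formula for the change in payoff. For Markov controls, they assume constant nondegenerate noise, which provides a gradient of the payoff in advance.

Our purpose is to prove the theorem of [1] without the maximum principle and without prior knowledge of that gradient. We write the weak Kolmogorov equations of two feedbacks and subtract them. Since the noise is uncontrolled, the two operators differ only in their first-order terms, and optimality reduces to

$$\int V\operatorname{div}\eta\,dx=-\int\gamma^{\mathrm T}\eta\,dx$$

for all test fields $\eta$. Here $V$ is the value function and $\gamma$ is an explicit function of the feedback. This identity says that $V_x=\gamma$. Thus one step gives both the regularity of $V$ and the first-order condition, and the system follows by the chain rule.

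The argument keeps the following restrictions of [1]:

(i) the control does not enter the diffusion coefficient;

(ii) the feedback is interior, of class $\mathcal C^{1,2}$, and optimal for every initial condition;

(iii) the derivative of the drift with respect to the control has rank equal to the dimension of the state.

Several ingredients have antecedents. The deterministic system is due to Bourdache-Siguerdidjane and Fliess [9], and the parabolic system for the adjoint variable to Bismut [10]. Bellman inequalities in the sense of distributions appear in Krylov [11] and Lions [12]. The idea that an interior optimal policy forces differentiability of the value function goes back to Benveniste and Scheinkman [13].

Section 2 describes the problem and proves the weak Kolmogorov equation. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats sufficiency, and Sect. 5 concludes.

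## 2 Control Problem

Subscripts denote partial derivatives and $\partial_x$ denotes the total derivative. Gradients are columns, $g_x=(\partial g^i/\partial x^j)_{i,j}$ for a vector function $g$, and $\sigma^{(i)}$ is the $i$th column of $\sigma$. We write $\langle g,\theta\rangle=\int_{\mathbb R^n}g\theta\,dx$.

Let $0<T<\infty$, let $w$ be a $d$-dimensional Brownian motion, and let $U\subseteq\mathbb R^m$. As in [1], we take $m=n$ and leave $m>n$ to a remark. Under a feedback $\psi:[0,T]\times\mathbb R^n\to U$, the state and the payoff are

$$d\xi(s)=f^\psi(s,\xi(s))\,ds+\sigma(s,\xi(s))\,dw(s),\qquad \xi(t)=x\in\mathbb R^n,\tag{1}$$

$$J(t,x;\psi)=\mathrm E Z,\qquad Z=\int_t^T L^\psi(s,\xi(s))\,ds+S(T,\xi(T)),\tag{2}$$

where $f^\psi(t,x)=f(t,x,\psi(t,x))$ and $L^\psi(t,x)=L(t,x,\psi(t,x))$. The data $f,\sigma,L,S$ have one continuous derivative in $t$ and two in $(x,u)$.

**Definition 2.1** (Admissible and Optimal Controls) The class $\mathcal U$ consists of the feedbacks of class $\mathcal C^{1,2}$ for which (1) has a pathwise unique strong solution from every $(t,x)$. The value function is $V=\sup_{\psi\in\mathcal U}J(\cdot,\cdot;\psi)$. A feedback $\phi\in\mathcal U$ is *optimal* if $J(\cdot,\cdot;\phi)=V$ everywhere, and *interior* if its values lie in the interior of $U$.

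**Assumption B1** There is a constant $C$ such that $|f|+|\sigma|+|L|+|S|\le C(1+|x|)$ for all $(t,x,u)$.

This follows from Assumption A1 of [1], of which nothing else is needed.

Put $a=\sigma\sigma^{\mathrm T}$ and

$$\mathcal A^\psi W=W_t+W_x^{\mathrm T}f^\psi+\tfrac12\operatorname{Tr}\{aW_{xx}\},\qquad 
\mathcal B^\psi\theta=\tfrac12\sum_{i,j}(a^{ij}\theta)_{x^ix^j}-\operatorname{div}(\theta f^\psi).$$

The operator $\mathcal A^\psi$ acts on vector functions componentwise.

Besides basic Itô calculus, we use two textbook facts on uncontrolled diffusions; see Krylov [11, Chap. 2], with the usual localization in the first. Neither requires nondegeneracy.

**(F1)** A stochastic differential equation with continuous coefficients that are locally Lipschitz and of linear growth in $x$, uniformly in $t$, has a pathwise unique strong solution. Moreover, $\mathrm E\sup_{t\le s\le T}|\xi(s)|^2\le C(1+|x|^2)$, with $C$ depending only on $T$ and the growth constant.

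**(F2)** (Kolmogorov) If $f^\psi,\sigma,L^\psi,S(T,\cdot)$ are infinitely differentiable and vanish for large $|x|$, then the expectation $W$ in (2) is of class $\mathcal C^{1,2}$ and satisfies $\mathcal A^\psi W+L^\psi=0$.

Under B1, (F1) shows that every $U$-valued feedback of class $\mathcal C^{1,2}$ is admissible. We need the following weak form of (F2), which is obtained by a standard approximation.

**Lemma 2.1** *Let B1 hold and let $\psi\in\mathcal U$. Then $W=J(\cdot,\cdot;\psi)$ is continuous and, for $\theta\in\mathcal C_c^\infty(\mathbb R^n)$ and $0\le t\le r\le T$,*

$$\langle W(t,\cdot)-W(r,\cdot),\theta\rangle=\int_t^r\big(\langle W,\mathcal B^\psi\theta\rangle+\langle L^\psi,\theta\rangle\big)\,ds.\tag{3}$$

*Proof* Cut off and mollify $f^\psi,\sigma,L^\psi,S(T,\cdot)$. This gives a sequence of data as in (F2), with a common linear growth bound, converging locally uniformly together with their first two $x$-derivatives. Let $\xi_k,Z_k,W_k$ be the corresponding states, payoffs and expected payoffs. By (F2) and integration by parts, $W_k$ satisfies (3) with the $k$th data. It thus suffices to show that $W_k\to W$ locally uniformly.

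Fix $R>|x|$. Let $\tau$ be the first time at which $|\xi|$ or $|\xi_k|$ reaches $R$, and let $\delta_k$ be the uniform distance between the two sets of data on $[0,T]\times\{|y|\le R\}$. The limiting data are Lipschitz in the state on this set, so the Itô isometry and Gronwall's inequality give

$$\sup_{t\le s\le T}\mathrm E|\xi_k(s\wedge\tau)-\xi(s\wedge\tau)|^2\le C_R\delta_k^2.$$

Hence $\mathrm E\{|Z_k-Z|1_{\{\tau>T\}}\}\le C_R\delta_k$. By (F1), $\mathrm E|Z_k-Z|^2\le C(1+|x|^2)$ and $\mathrm P(\tau\le T)\le C(1+|x|^2)/R^2$. The Cauchy–Schwarz inequality now yields

$$|W_k(t,x)-W(t,x)|\le C_R\delta_k+C(1+|x|^2)/R.$$

Let $k\to\infty$ and then $R\to\infty$. □

## 3 Necessary Conditions

Let $H(t,x,u,p)=L(t,x,u)+p^{\mathrm T}f(t,x,u)$. For a feedback $\phi\in\mathcal U$ along which $f_u$ is invertible, define

$$\gamma(t,x)=-(f_u^{-\mathrm T}L_u)(t,x,\phi(t,x)).$$

A hat on $H$ or on one of its partial derivatives means evaluation at $(t,x,\phi,\gamma)$. Thus $\widehat H_u\equiv0$ by definition. Let $\nabla^2$ be the Hessian in $(x,p,u)$, and put

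$$G=\widehat H+\tfrac12\operatorname{Tr}\{a\gamma_x\},\qquad 
\Sigma=\begin{pmatrix}\sigma\\ \gamma_x\sigma\\ \phi_x\sigma\end{pmatrix}.$$

The system of [1] contains $H_{ut}$ and $\nabla^2H_u$. Its pointwise form therefore presupposes the following regularity, which is used in [1] when Itô's formula is applied to $H_u$.

**Assumption B2** The functions $f_u$ and $L_u$ have one continuous derivative in $t$ and two in $(x,u)$.

**Theorem 3.1** (Necessary Conditions) *Let B1 hold. Suppose that $\phi\in\mathcal U$ is interior and optimal, and that $\det f_u(t,x,\phi(t,x))\ne0$ on $[0,T]\times\mathbb R^n$.*

(a) *The value function is of class $\mathcal C^{1,2}$, with $V_x=\gamma$ and $V_t=-G$. In particular, $\gamma_t+\partial_xG=0$ in the sense of distributions, and*

$$L_u(T,x,\phi(T,x))+f_u(T,x,\phi(T,x))^{\mathrm T}S_x(T,x)=0.\tag{4}$$

(b) *Under B2, at every $(t,x)$ and for $j=1,\dots,n$,*

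$$\begin{aligned}0={}&\widehat H_{u^jt}+\widehat H_{u^jx}^{\mathrm T}f^\phi+\widehat H_{u^jp}^{\mathrm T}\Big(-\widehat H_x-\sum_{i=1}^d(\sigma_x^{(i)})^{\mathrm T}\gamma_x\sigma^{(i)}\Big)\\&+\widehat H_{u^ju}^{\mathrm T}\mathcal A^\phi\phi+\tfrac12\operatorname{Tr}\{\Sigma\Sigma^{\mathrm T}\nabla^2\widehat H_{u^j}\}.\end{aligned}\tag{5}$$

*Proof* *Step 1: the first variation.* Fix $r\in(0,T]$ and $v\in\mathcal C_c^\infty(\mathbb R^n;\mathbb R^n)$, and let

$$\psi(t,x)=\phi(t,x)+\varepsilon\,\big((r-t)^+\big)^2\,v(x).$$

The set $\phi([0,T]\times\operatorname{supp}v)$ is a compact subset of the interior of $U$. Hence $\psi\in\mathcal U$ for small $\varepsilon$ of either sign. Fix such an $\varepsilon\neq0$.

The loss $D=V-J(\cdot,\cdot;\psi)$ is continuous and nonnegative. It vanishes at time $r$, because $\psi=\phi$ from then on. Subtracting (3) for $\psi$ from (3) for $\phi$, we get

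$$\langle D(t,\cdot),\theta\rangle=\int_t^r\langle D,\mathcal B^\psi\theta\rangle\,ds-\int_t^r g_\theta(s)\,ds,\tag{6}$$

where

$$g_\theta(s)=\int\big[\theta\,(L^\psi-L^\phi)-V\operatorname{div}\big(\theta\,(f^\psi-f^\phi)\big)\big]\,dx.$$

As $s\uparrow r$, the quotient

$$\frac{f^\psi-f^\phi}{\varepsilon(r-s)^2}=\int_0^1f_u\big(s,x,\phi+\lambda(\psi-\phi)\big)\,v\,d\lambda$$

converges uniformly, together with its first $x$-derivatives, to $f_u(r,x,\phi(r,x))v$. The same holds for $L$. Since $V$ is continuous,

$$g_\theta(s)=\varepsilon(r-s)^2\big(c_\theta+o(1)\big),\qquad c_\theta=\int\big[\theta L_u^{\mathrm T}v-V\operatorname{div}(\theta f_uv)\big]\,dx,\tag{7}$$

with $c_\theta$ evaluated at time $r$ along $\phi$.

The first integral in (6) is of higher order. Indeed, for $k=0,1,2,3$,

$$\int_KD(t,x)\,dx=O\big((r-t)^k\big)\quad\text{for every compact }K.$$

This is clear for $k=0$. If it holds for some $k\le2$, then the right side of (6) is $O((r-t)^{k+1})$, because $\mathcal B^\psi\theta$ is bounded and vanishes outside $\operatorname{supp}\theta$. Choosing $\theta\ge0$ equal to $1$ on $K$, and using $D\ge0$, gives the case $k+1$.

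With $k=3$, the first integral in (6) is $O((r-t)^4)$. Therefore, for $\theta\ge0$,

$$0\le\langle D(t,\cdot),\theta\rangle=-\tfrac13\varepsilon c_\theta(r-t)^3+o\big((r-t)^3\big).$$

Both signs of $\varepsilon$ are allowed, so $c_\theta=0$. Taking $\theta=1$ on $\operatorname{supp}v$, we obtain, at time $r$,

$$\int V\operatorname{div}(f_uv)\,dx=\int L_u^{\mathrm T}v\,dx.\tag{8}$$

*Step 2: the gradient of $V$.* By mollification, (8) holds for all $v\in\mathcal C_c^1$. Given $\eta\in\mathcal C_c^\infty(\mathbb R^n;\mathbb R^n)$, take $v=f_u^{-1}\eta$. Then

$$\int V\operatorname{div}\eta\,dx=-\int\gamma^{\mathrm T}\eta\,dx$$

at every time $r>0$, and at $r=0$ by continuity. Thus $\gamma$ is the weak gradient of $V$. Since $V,\gamma,\gamma_x$ are continuous, $V_x=\gamma$ and $V_{xx}=\gamma_x$ in the classical sense. At time $T$ this reads $S_x=\gamma$, which is (4).

We may now integrate by parts in (3), with $\psi=\phi$ and $r=T$, to get

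$$V(t,x)=S(T,x)+\int_t^TG(s,x)\,ds.\tag{9}$$

This proves (a).

*Step 3: the chain rule.* Under B2, $\gamma$ is of class $\mathcal C^{1,2}$, so $\gamma_t+\partial_xG=0$ pointwise. We have

$$\partial_{x^j}G=\widehat H_{x^j}+\widehat H_u^{\mathrm T}\phi_{x^j}+\gamma_{x^j}^{\mathrm T}f^\phi+\tfrac12\sum_{i=1}^d\partial_{x^j}\big((\sigma^{(i)})^{\mathrm T}\gamma_x\sigma^{(i)}\big).$$

Here $\widehat H_u=0$. Moreover $\gamma_x=V_{xx}$ is symmetric, so $\gamma_{x^j}=\gamma^j_x$ and $\partial_{x^j}\gamma_x=\gamma^j_{xx}$. Consequently,

$$\gamma_t+\partial_xG=\mathcal R,\qquad\text{where}\quad\mathcal R:=\mathcal A^\phi\gamma+\widehat H_x+\sum_{i=1}^d(\sigma_x^{(i)})^{\mathrm T}\gamma_x\sigma^{(i)},\tag{10}$$

and so $\mathcal R=0$. On the other hand, applying $\mathcal A^\phi$ to the identity $H_{u^j}(t,x,\phi,\gamma)=0$ gives

$$0=\widehat H_{u^jt}+\widehat H_{u^jx}^{\mathrm T}f^\phi+\widehat H_{u^jp}^{\mathrm T}\mathcal A^\phi\gamma+\widehat H_{u^ju}^{\mathrm T}\mathcal A^\phi\phi+\tfrac12\operatorname{Tr}\{\Sigma\Sigma^{\mathrm T}\nabla^2\widehat H_{u^j}\}.\tag{11}$$

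Eliminating $\mathcal A^\phi\gamma$ by means of $\mathcal R=0$ yields (5). □

Optimality entered only through $D\ge0$, for smooth feedbacks that agree with $\phi$ outside a compact set. The maximum principle of [3], by contrast, is stated for controls that are optimal among all adapted controls. No comparison between these two classes is needed here.

**Remark 3.1** Equations (5) and (4) are Eqs. (9) and (10) of [1], where $\gamma_x$ is written $\partial_x\Gamma$. In the printed formula, the sum runs to $m$, the transpose on $\sigma_x^{(i)}$ is omitted, and the blocks of $\Sigma$ are listed with the symbol "diag". We have written the system in the form that Eqs. (5), (14) and (16) of [1] produce. The algebra of Step 3, including the conservative form $\gamma_t+\partial_xG=0$, is also found in [1, Remark 3.1 and Sect. 4]. Our contribution is Steps 1 and 2, which take the place of the maximum principle.

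**Remark 3.2** (Case $m>n$) Suppose that $f_u$ has rank $n$ along $\phi$. Step 1 gives (8) for $\mathbb R^m$-valued $v$. The choice $v=f_u^{\mathrm T}(f_uf_u^{\mathrm T})^{-1}\eta$ in Step 2 gives

$$V_x=\gamma:=-(f_uf_u^{\mathrm T})^{-1}f_uL_u.$$

Integrating by parts in (8), with $v$ arbitrary, then shows that $\widehat H_u=0$. The rest of the proof is unchanged, and (5) holds for $j=1,\dots,m$.

## 4 Sufficient Conditions

Formula (9) also leads to a converse. In this section B1 is not assumed. Let $\phi\in\mathcal U$ be a feedback along which $f_u$ is invertible. The next hypothesis is Assumption A2 of [1] in matrix form, with the derivative of the state understood pathwise.

**Assumption B3** For each $t$, the solution of (1) under $\phi$ has a version that is differentiable in the initial state $x$, with $\xi$ and $\xi_x$ continuous in $(s,x)$. For every $x$, the process

$$M(s)=\sum_{i=1}^d\int_t^s\xi_x^{\mathrm T}\big(\gamma_x\sigma^{(i)}+(\sigma_x^{(i)})^{\mathrm T}\gamma\big)\,dw^i$$

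satisfies $\mathrm E|M(T)|<\infty$ and $\mathrm EM(T)=0$.

**Theorem 4.1** (Verification Theorem) *Let B2 hold, and let $\phi\in\mathcal U$ solve (4) and (5), with $f_u$ invertible along $\phi$. Assume either B3 or that $\gamma_x$ is symmetric. Suppose that, for every $\psi\in\mathcal U$ and every $(t,x)$,*

$$H(t,x,\psi,\gamma)\le H(t,x,\phi,\gamma),\tag{12}$$

$$\mathrm E\int_t^T(\gamma^{\mathrm T}\sigma)(s,\xi^\psi(s))\,dw(s)=0,\tag{13}$$

*where $\xi^\psi$ solves (1). Then $\phi$ is optimal and $J_x(\cdot,\cdot;\phi)=\gamma$.*

*Proof* Identity (11) does not use optimality. Subtracting (5) from it gives $f_u^{\mathrm T}\mathcal R=0$, so $\mathcal R=0$.

We first show that B3 makes $\gamma_x$ symmetric. Fix $t$, and let $Z$ be the payoff (2) under $\phi$, which is almost surely of class $\mathcal C^1$ in $x$. The linearized state equation is

$$d\xi_x=(\partial_xf^\phi)\xi_x\,ds+\sum_{i=1}^d\sigma_x^{(i)}\xi_x\,dw^i,\qquad\xi_x(t)=I.$$

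Since $\mathcal R=0$ and $\widehat H_u=0$, Itô's product rule gives $d(\xi_x^{\mathrm T}\gamma)=-\xi_x^{\mathrm T}\partial_xL^\phi\,ds+dM$. By (4), it follows that $Z_x=\gamma(t,x)+M(T)$, and hence $\mathrm EZ_x=\gamma(t,x)$.

The function $x\mapsto\mathrm E|Z_x|$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem, every ball contains a smaller ball on which it is bounded. For closed polygons in the smaller ball, Fubini's theorem gives

$$\oint\gamma^{\mathrm T}dx=\mathrm E\oint Z_x^{\mathrm T}dx=0.$$

Thus $\gamma_x$ is symmetric on a dense set, and by continuity everywhere.

In either case, then, (10) applies and $\gamma_t+\partial_xG=0$. Define $W$ by the right side of (9). Then $W_t=-G$ and, by (4), $W_x=\gamma$. Hence

$$\mathcal A^\psi W+L^\psi=H(t,x,\psi,\gamma)-H(t,x,\phi,\gamma)\le0.$$

Itô's formula and (13) give $J(t,x;\psi)\le W(t,x)$, with equality for $\psi=\phi$. □

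**Remark 4.1** Condition (13) is not listed in [1, Theorem 4.1], although the proof there uses it just before its Eq. (27). It cannot be omitted. Take $n=d=1$, $U=\mathbb R$ and

$$f=u,\qquad\sigma=x^2,\qquad L=-u,\qquad S=x,\qquad\phi=-x^3.$$

Then $\gamma=1$, conditions (4), (5) and (12) hold, and $J(t,x;\psi)=x+\mathrm E\int_t^T\xi^2\,dw$.

Under $\phi$, the drifts of $\xi^2$ and $\xi_x^2$ are $-\xi^4$ and $-2\xi^2\xi_x^2$. So the state does not explode, and the equation, being scalar, has a smooth flow. By localization,

$$\mathrm E\int_t^T\xi^4\,ds\le x^2,\qquad\mathrm E\int_t^T\xi^2\xi_x^2\,ds\le\tfrac12.$$

Therefore $J(t,x;\phi)=x$ and B3 holds.

Under the admissible feedback $\psi=0$, with $x<0$, the process $-\xi$ is the reciprocal of a three-dimensional Bessel process. This is the classical local martingale with strictly decreasing mean; see Revuz and Yor [14]. Hence $J(t,x;0)=\mathrm E\xi(T)>x$ for $t<T$, and $\phi$ is not optimal.

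## 5 Conclusions

For smooth finite-horizon problems with linear growth and uncontrolled noise, the system of [1] follows from comparing two weak Kolmogorov equations. If the optimal feedback is smooth and interior and $f_u$ is invertible along it, the first variation is exactly the statement that $\gamma$ is the weak gradient of the value function. This proof of necessity needs no adjoint process, linearized state equation or parabolic regularity theory, and it gives $V\in\mathcal C^{1,2}$ as a conclusion. Under the additional hypotheses of Theorem 4.1, the same formula for $V$ proves sufficiency.
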